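# Cubic P-Spline Latent Space Models Attain the Minimax Exponent Exactly up to Smoothness 1 + √5

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spline latent space models (LSMs) for dynamic networks expand each node's latent trajectory in cubic B-splines. The data identify only the log-odds, which are inner products of these trajectories. We ask how much smoothness of the log-odds such a model can exploit. Experience with regression suggests four derivatives. We show that the answer is $1+\sqrt5\approx3.24$. For low-rank log-odds of smoothness $s\ge2$, the worst-case approximation error with $\ell$ basis functions is $\ell^{-\kappa+o(1)}$, where $\kappa=\min\{s,(8s+4)/(s+6),4\}$. No number of latent dimensions improves this exponent. With $n$ nodes, $M$ time points and the best number of knots, the Pólya-gamma variational posterior of Loyal (2024) has worst-case risk $(nM)^{-2\kappa/(2\kappa+1)+o(1)}$. This is the minimax exponent if and only if $s\le1+\sqrt5$. The loss comes from the smoothness of the basis at its knots. If every knot is tripled, the same procedure is minimax, up to a logarithm, for all $2\le s\le6$.

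## 1 Introduction

Continuous-time LSMs describe a dynamic network by moving its nodes through a Euclidean space, with the log-odds of an edge given by an inner product (Durante and Dunson, 2014). Loyal (2024) made Bayesian inference for these models scalable by combining cubic B-splines, a P-spline prior and a variational algorithm based on Pólya-gamma augmentation.

The available theory places its assumptions on the trajectories. For Lipschitz trajectories, Loyal (2024) bounded the squared error by $(nM)^{-2/5}$, for the variational objective without augmentation. Zhao et al. (2024) obtained the rate $(nM)^{-2/3}$ for a discrete-time model with comparable smoothness. MacDonald et al. (2022) analyzed spline trajectories whose position matrix stays well conditioned. However, trajectories are identified only up to a time-varying rotation. Conditioning also fails when a latent dimension fades, as when two communities merge.

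It is therefore natural to assume only that the log-odds are smooth and of low rank. This is weaker than assuming equally smooth trajectories, because square roots lose derivatives. A nonnegative $C^{2m}$ function is a sum of two squares of $C^m$ functions (Bony, 2005). A $C^{1,1}$ curve of positive semidefinite matrices has a Lipschitz factor (Parusiński and Rainer, 2016), and Korobenko and Sawyer (2021) obtained smoother factors under structural conditions. These results do not determine the accuracy of a spline LSM, since errors in the trajectories can cancel in their inner products.

In this paper, we determine that accuracy. First, we find the exact order of approximation by Gram matrices of cubic splines. Second, we find the exact risk exponent of the augmented variational posterior, with a lower bound that covers every number of knots. Third, we show that tripling the knots raises the highest attainable order from four to six. In regression, this change would affect only constants. None of the upper bounds needs an eigenvalue condition. We know of no earlier result on the order of this nonlinear approximation scheme. The nearest analogue we know is locking in finite element methods, where a constraint lowers the order of an otherwise accurate space (Babuška and Suri, 1992).

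Section 2 defines the model and the two bases. Section 3 states the approximation theorems, Section 4 gives their statistical consequences, and Section 5 discusses limitations. All proofs are in the supplementary material.

## 2 Spline Approximations of Smooth Dynamic Networks

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\rm nuc}$ for the nuclear norm. The conjugate transpose of $B$ is $B^*$, and $\preceq$ is the positive semidefinite order. The Hölder norm $\|f\|_{C^s}$ bounds the derivatives of $f$ up to order $\lceil s\rceil-1$, together with the Hölder constant of the last one for the exponent $s-\lceil s\rceil+1$.

Constants in $\lesssim$ depend on the smoothness $s$ and the rank $d$. In statistical statements they may also depend on the fitted dimension $D$, the fractional power $\alpha$ and the prior hyperparameters. We put $N=nM$.

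### 2.2 The Continuous-Time Model

We observe independent edges
$$Y_{ijm}\sim\text{Bernoulli}\{\operatorname{logit}^{-1}F_{ij}(t_m)\},\qquad 1\le i<j\le n,\quad 1\le m\le M.$$
This is the model of Loyal (2024) without covariates or self-loops.

**Assumption 1.** *For every $t\in[-1,2]$, the matrix $F(t)$ is positive semidefinite of rank at most $d$. Moreover, $\max_{i,j}\|F_{ij}\|_{C^s[-1,2]}\le1$, where $s\ge2$.*

We denote this class by $\mathcal F_n(s,d)$. The rank condition says that each snapshot follows a $d$-dimensional LSM. The observation window is $[0,1]$. Requiring the model to hold on a longer interval excludes boundary effects such as $F(t)=t$.

### 2.3 Two Cubic B-Spline Bases

Divide $[0,1]$ into knot intervals of length $h$. With *simple knots*, the cubic B-splines $b(t)=(b_1(t),\dots,b_\ell(t))^\top$ span the $C^2$ piecewise cubics, and $\ell=1/h+3$. This is the usual P-spline basis. With *triple knots*, they span the continuous piecewise cubics, and $\ell=3/h+1$.

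A spline LSM of dimension $D$ has trajectories $v_i(t)\in\mathbb R^D$ with coordinates $v_{ig}(t)=w_{ig}^\top b(t)$. We collect them in the rows of $V(t)$. The fitted log-odds are $\Theta(t)=V(t)V(t)^\top$.

## 3 Approximation by Gram Matrices of Splines

Define the worst-case approximation error
$$\mathcal E(\ell,D)=\sup_n\ \sup_{F\in\mathcal F_n(s,d)}\ \inf_V\ \Big\{\frac1{n^2}\int_0^1\|V(t)V(t)^\top-F(t)\|_F^2\,dt\Big\}^{1/2},$$
and the exponent
$$\kappa=\min\Big\{s,\ \frac{8s+4}{s+6},\ 4\Big\}=\begin{cases}s,&2\le s\le1+\sqrt5,\\ (8s+4)/(s+6),&1+\sqrt5\le s\le5,\\ 4,&s\ge5.\end{cases}$$

**Theorem 1 (Simple knots).** *For all large $\ell$, we have $\mathcal E(\ell,D)\gtrsim\ell^{-\kappa}$, uniformly in $D$. If $D\ge7d$, then $\mathcal E(\ell,D)\le C_\epsilon\,\ell^{-\kappa+\epsilon}$ for every $\epsilon>0$.*

The middle regime comes from two nodes. The first follows the line $(t,r)$, passing the origin at a small distance $r$. The second is the projection of the fixed vector $(r^{s/2},0)$ onto the direction of the first. Their Gram matrix is
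$$\Phi(t)=\begin{pmatrix}t^2+r^2&r^{s/2}\,t\\ r^{s/2}\,t&r^s\,t^2/(t^2+r^2)\end{pmatrix}.\tag{1}$$
It has rank one, and its $C^s$ norm is bounded uniformly in $r\le1$.

When $r\asymp h^{8/(s+6)}$, every fit with simple knots errs by order $r^s$ over a period of length $r$. The resulting $L^2$ error $r^{s+1/2}$ is of larger order than $h^s$ exactly when $s^2-2s-4>0$. This gives the threshold $1+\sqrt5$.

**Theorem 2 (Triple knots).** *If $D\ge7d$, then $\mathcal E(\ell,D)\asymp\ell^{-\min\{s,6\}}$.*

Inner products of cubics have degree six, which leaves room for an order above four. Triple knots can use this room. Simple knots cannot, even for a polynomial network of constant rank one (Lemma S.1).

## 4 Variational Inference

### 4.1 The α-Variational Posterior

We use the first-order P-spline prior of Loyal (2024):
$$w_{ig}\sim N\{0,(\gamma_g\Omega_i)^{-1}\},\qquad \Omega_i=\frac{\nabla^\top\nabla}{\sigma_i^2}+\frac{e_1e_1^\top}{\tau^2},\qquad \gamma_g=\nu_1\cdots\nu_g .$$
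Here $\nabla$ is the first-difference matrix. The $\sigma_i^2$ and $\nu_g$ have independent gamma priors with fixed parameters, and $\nu_1\sim\text{Gamma}(a_1,1)$. We denote the joint prior by $\pi$.

The variational family consists of the laws under which all $w_{ig}$, $\sigma_i^2$ and $\nu_g$ are independent. Fix $\alpha\in(0,1)$. After the Pólya-gamma factors are optimized, the augmented objective is
$$\mathsf{ELBO}(q)=\alpha\sum_m\sum_{i<j}\Big[\big(Y_{ijm}-\tfrac12\big)\mathbb E_q\Theta_{ij}(t_m)-\psi\big\{\mathbb E_q\Theta_{ij}(t_m)^2\big\}\Big]-D_{KL}(q\,\|\,\pi),\tag{2}$$
where $\psi(x)=\log\{2\cosh(\sqrt x/2)\}$. This follows from the Laplace transform $\mathbb E e^{-\omega x/2}=\cosh^{-\alpha}(\sqrt x/2)$ of $\omega\sim\text{PG}(\alpha,0)$; see also Durante and Rigon (2019). Let $\hat q$ be a maximizer of (2).

### 4.2 Theoretical Properties

We measure error on the probability scale by
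$$\mathcal R(\Theta)=\frac1{Mn^2}\sum_m\sum_{i\ne j}\big\{\operatorname{logit}^{-1}\Theta_{ij}(t_m)-\operatorname{logit}^{-1}F_{ij}(t_m)\big\}^2 .$$
The worst-case risk of the variational posterior is
$$\text{Risk}(\ell)=\sup_{F\in\mathcal F_n(s,d)}\mathbb E_F\,\mathbb E_{\hat q}\,\mathcal R(\Theta).$$

**Assumption 2.** *The time points are $t_m=m/M$, with $n^{1/2}\le M\le n^3$. The dimension $D$ is fixed, and $n$ is sufficiently large.*

**Theorem 3 (Exact risk exponent under α-VB).** *Suppose that Assumptions 1 and 2 hold.*

*(a) With simple knots and $D\ge7d$, for every $\epsilon>0$,*
$$N^{-2\kappa/(2\kappa+1)}\ \lesssim\ \inf_\ell\ \mathrm{Risk}(\ell)\ \le\ C_\epsilon\,N^{-2\kappa/(2\kappa+1)+\epsilon}.$$
*The upper bound holds for $\ell\asymp N^{1/(2\kappa+1)}$. The lower bound holds for every fixed $D$.*

*(b) With triple knots, $D\ge7d$, $s\le6$ and $\ell\asymp(N/\log N)^{1/(2s+1)}$,*
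$$\mathrm{Risk}(\ell)\lesssim(\log N/N)^{2s/(2s+1)}.$$

*(c) Every estimator, randomized or not, has worst-case risk $\gtrsim N^{-2s/(2s+1)}$.*

**Corollary 1.** *For $s\ge2$ and $D\ge7d$, the optimally tuned variational posterior with simple knots attains the minimax exponent if and only if $s\le1+\sqrt5$.*

Indeed, for $s\le1+\sqrt5$, part (a) matches part (c). For larger $s$, part (b) applied with smoothness $\min\{s,6\}$ gives a strictly better exponent. The table lists some values.

| Smoothness $s$ | Order, simple knots | Order, triple knots | Risk exponent, simple knots | Risk exponent, triple knots (minimax) |
|---|---|---|---|---|
| 3 | 3 | 3 | 6/7 | 6/7 |
| 4 | 18/5 | 4 | 36/41 | 8/9 |
| 5 | 4 | 5 | 8/9 | 10/11 |
| 6 | 4 | 6 | 8/9 | 12/13 |

## 5 Discussion

In a spline LSM, the continuity imposed at the knots affects the rate of convergence. Extra latent dimensions cannot undo the resulting loss. Extra knots reduce the bias only by increasing the posterior spread. Tripling the knots removes the loss without changing the form of the prior or of the variational updates. The price is that fitted trajectories may have corners.

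The results have limits. They are asymptotic and worst-case, and the differences between the risk exponents are numerically small. We have not removed $\epsilon$ from the upper bounds or optimized the dimension $7d$. The risk is averaged over the posterior, so the upper bounds pass to the posterior mean of the edge probabilities, while the lower bound for large $\ell$ need not. The upper bounds concern the global maximizer and do not establish convergence of the stochastic algorithm. Double knots, higher degrees, covariates and sparse networks are not treated.

---

# Supplementary Material

The inequalities of Jackson, Bernstein and Markov, and the basic properties of B-splines and quasi-interpolants, are in DeVore and Lorentz (1993). We often use the *inverse inequality*: for piecewise polynomials of bounded degree on intervals of length $\eta$, each derivative taken between the knots increases the $L^2$ norm by a factor $\lesssim1/\eta$.

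## A Lower Bounds in Theorems 1 and 2

**Lemma S.1.** *Let the $v_i$ be cubic splines with simple knots and values in any Euclidean space, and let $E=(v_i^\top v_j)_{ij}-\Phi$. The following bounds hold for small $h$, uniformly in the dimension.*

*(i) If $s>2$, $r\asymp h^{8/(s+6)}$ is a multiple of $h$, and $\Phi$ is given by (1), then $\|E\|_{L^2[0,r]}\gtrsim r^{s+1/2}$.*

*(ii) If $\Phi_{ij}(t)=t^{i+j}$ for $0\le i,j\le4$, then $\|E\|_{L^2[0,1]}\gtrsim h^4$.*

*Proof.* For $\phi\in C_c^\infty(0,1)$, define
$$\mathcal B_\phi(a,c)=\int\phi\,(4a'\cdot c'''+6a''\cdot c''+4a'''\cdot c').$$
When $a$ and $c$ are cubic splines, the bracket is the fourth derivative of $a\cdot c$ between the knots.

Let $a$ be a $C^2$ cubic spline and $c$ a $C^2$ piecewise polynomial of degree at most seven, both with knot spacing $\eta$. Integration by parts produces no terms at the knots, so
$$\mathcal B_\phi(a,c)=2\int\phi\,a'''\cdot c'-\int(2\phi'a''+4\phi''a')'\cdot c .$$
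The inverse inequality and the bound $\|a'\|_2+\|a''\|_2\lesssim\|a\|_2+\|a'''\|_2$ give
$$|\mathcal B_\phi(a,c)|\le C_\phi\,(\|a\|_2+\eta^{-1}\|a'''\|_2)\,\|c\|_2 .\tag{S.1}$$

(i) Suppose that the error is $o(r^{s+1/2})$ along a sequence $h\to0$. Put $a(x)=v_1(rx)/r$ and $c(x)=v_2(rx)/r^{s/2}$. Their knot spacing $\eta=h/r$ satisfies $\eta^4\asymp r^{s/2-1}\to0$. In $L^2[0,1]$,
$$\|a(x)\|^2=1+x^2+o(\eta^8),\qquad a\cdot c=x+o(\eta^4),\qquad \|c(x)\|^2=\frac{x^2}{1+x^2}+o(1).$$
By the inverse inequality, the second relation gives $\mathcal B_\phi(a,c)\to0$.

The sixth derivative of $\|a(x)\|^2$ between the knots is $20\|a'''(x)\|^2$. Hence the first relation gives $\|a'''\|_2=o(\eta)$, and $a=a_0+a_1x+a_2x^2+o(1)$ uniformly. Comparing coefficients in the first relation shows that $\|a_2\|\to0$, $a_0\cdot a_1\to0$ and $\|a_0\|,\|a_1\|\to1$.

The three relations together give $\|c-xa/(1+x^2)\|_2\to0$. Thus $a_1\cdot c\to x^2/(1+x^2)$ in $L^2$. Applying (S.1) to $a-a_0-a_1x$, we obtain
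$$\mathcal B_\phi(a,c)=-4\int\phi'''\,a_1\cdot c+o(1)\ \longrightarrow\ -4\int\phi'''(x)\,\frac{x^2}{1+x^2}\,dx .$$
The limit is nonzero for some $\phi$, which is a contradiction.

(ii) Suppose that the error is $o(h^4)$, and put $a=v_0$. As above, $\|a'''\|_2=o(h^{-1})$. Also,
$$\|v_i-t^ia\|_2^2=\int(E_{ii}-2t^iE_{0i}+t^{2i}E_{00})=o(h^4).$$
Therefore (S.1) and the inverse inequality give, for any fixed test functions $\phi_i$,
$$\mathcal B_{\phi_i}(a,t^ia)=\mathcal B_{\phi_i}(a,v_i)+o(1)=\int\phi_i\,(t^i)''''+o(1).$$
Take $\phi_i=\binom4i(-t)^{4-i}\phi$ with $\int\phi=1$. Since $\sum_i\phi_i(t)x^i=\phi(t)(x-t)^4$, we have $\sum_i\phi_i\,(t^ia)^{(k)}=0$ for $k\le3$. Summing the last display over $i$ gives $0=24+o(1)$, a contradiction. ∎

A fixed multiple of each $\Phi$ satisfies Assumption 1 with rank one. This gives the exponents $(8s+4)/(s+6)$ and $4$ in Theorem 1.

For either basis and $n=1$, the fit $\|v\|^2$ is a piecewise polynomial of degree six. By scaling, its $L^2$ distance from $\frac12+ch^s\sin(2\pi t/h)$ is $\gtrsim h^s$, where $c$ is a small constant. Its coefficient of $t^6$ is nonnegative on every knot interval, so its distance from $c(64-t^6)$ is $\gtrsim h^6$. This completes the lower bounds in both theorems.

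## B Upper Bounds in Theorems 1 and 2

### B.1 Preliminaries

In this appendix we replace $F$ by $F/n$, whose $C^s$ norm is bounded in the Frobenius norm. For a matrix function $E$, let
$$|E|_h^2=h\sum_J\sup_{t\in J}\|E(t)\|^2,$$
where $J$ ranges over the knot intervals. The first lemma allows us to use any number of columns.

**Lemma S.2.** *For either basis, let $V=\sum_kb_kC_k$ be a real spline with $n$ rows and any number of columns. There is a spline $\tilde V=\sum_kb_k\tilde C_k$ with $7d$ columns such that $\|\tilde C_k\|\le\|C_k\|$ and $|\tilde V\tilde V^\top-F|_h\lesssim|VV^\top-F|_h$.*

*Proof.* Pad $V$ with zero columns if necessary. Below, $\delta$ is the supremum of $\|VV^\top-F\|$ over a bounded number of knot intervals around the one under consideration.

At most seven B-splines overlap $b_k$, and they are linearly independent on its support. Their coefficients $C_l$ are therefore bounded linear combinations of seven values $V(t)$. Each of these values is within $\sqrt\delta$ of a matrix of rank $d$. Hence there is a matrix $P_k$ with $7d$ orthonormal columns such that $\Pi_k=P_kP_k^\top$ satisfies $\|C_l(I-\Pi_k)\|\lesssim\sqrt\delta$ whenever $b_l$ overlaps $b_k$. By successive Procrustes rotations, we may assume that $S_k=P_k^\top P_{k+1}$ is symmetric positive semidefinite.

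Fix a knot interval. Restrict all indices to its four active B-splines, and let $C,C'$ be any of their coefficients. Writing each projection as the identity minus its complement gives $C\Pi_k\Pi_lC'^\top=CC'^\top+O(\delta)$. Furthermore,
$$P_kP_{k+1}^\top=\Pi_k\Pi_{k+1}+P_k(I-S_k)P_{k+1}^\top,\qquad 0\preceq I-S_k\preceq I-S_k^2=P_k^\top(I-\Pi_{k+1})P_k .$$
It follows that $\|CP_k(I-S_k)^{1/2}\|\le\|C\Pi_k(I-\Pi_{k+1})\|\lesssim\sqrt\delta$. The same bound holds for $C'P_{k+1}(I-S_k)^{1/2}$. Thus
$$CP_kP_l^\top C'^\top=CC'^\top+O(\delta)\tag{S.2}$$
for $|k-l|\le1$. In particular, $\|C(P_k-P_{k+1})\|^2\lesssim\delta$.

For $k<l$, it follows that
$$C(P_k-P_{k+1})P_l^\top C'^\top=C(P_k-P_{k+1})P_{k+1}^\top C'^\top+O(\delta)=O(\delta).$$
Telescoping extends (S.2) to all active $k,l$. Now take $\tilde C_k=C_kP_k$. ∎

The error $\tilde V\tilde V^\top-F$ has rank at most $8d$, so its operator and Frobenius norms are comparable. We may also use a complex $V$, because $[\operatorname{Re}V,\operatorname{Im}V]$ has Gram matrix $\operatorname{Re}(VV^*)$. It therefore suffices to bound $|VV^*-F|_h$.

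### B.2 Triple Knots

We may assume $s\le6$. For a knot interval $J$ with midpoint $t_J$, let $L_J$ be the polynomial that interpolates $F$ at $\lceil s\rceil$ equally spaced points of $J$, including both endpoints. By Taylor's theorem, $\|L_J(t)-F(t)\|\lesssim(h+|t-t_J|)^s$ for $|t-t_J|\le1$. Beyond that range, $\|L_J(t)\|\lesssim|t-t_J|^6$. Hence, for a large constant $C$,
$$L_J(t)+C\{h^s+h^{s-6}(t-t_J)^6\}I\succeq0\qquad\text{for all }t\in\mathbb R .$$

A real symmetric $n\times n$ matrix polynomial that is positive semidefinite on $\mathbb R$ equals $V_JV_J^\top$ for a real matrix polynomial $V_J$ with $n+1$ columns (Hanselka and Sinn, 2019, Corollary 2.8). The diagonal entries show that $V_J$ has degree at most three.

At a knot $t$, both adjacent pieces have Gram matrix $F(t)+(65/64)Ch^sI$. Their values there consequently differ by an orthogonal matrix. Rotating the pieces successively gives a continuous piecewise cubic $V$ with $\|VV^\top-F\|\lesssim h^s$. This proves Theorem 2. ∎

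### B.3 Simple Knots: Factors at Nested Scales

We may assume $2\le s\le5$, since $\kappa=4$ at $s=5$. The plan is to factor $F$ scale by scale and to place different scales in different columns. This separation fails only near a sparse set of times, whose size we can count.

Multiply $F$ by a smooth nonnegative cutoff that equals one on $[0,1]$ and is supported in $(-1,2)$. Extend the result with period $2\pi$. Sixth differences of $F$ with step $x$ have rank at most $7d$, so their nuclear norm is $\lesssim|x|^s$. Jackson's operator gives real symmetric trigonometric polynomials $T_p$, of degree at most $p=1,2,4,\dots$, with
$$\|F-T_p\|_{\rm nuc}\le c_0\,p^{-s}/4 .\tag{S.3}$$

Fix $\epsilon\in(0,1)$, and let $A$ be the least power of two that is at least $h^{-\epsilon}$. Put $R_k=A^{-k}$, and let $K\le\lceil1/\epsilon\rceil$ be the first index with $R_K\le h$. We write $x\lessapprox y$ if $x\le C_\epsilon A^Cy$, where $C$ does not depend on $\epsilon$. Every fixed power of $\log(1/h)$ is $\lessapprox1$. Since $\epsilon$ is arbitrary, it suffices to find $V$ with $|VV^*-F|_h\lessapprox h^\kappa$.

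Set $\delta_k=c_0R_k^s$ and $F_k=T_{A^k}+\delta_kI$. Then
$$\tfrac34\delta_kI\preceq F_k-F\preceq\tfrac54\delta_kI,\qquad F_0\succeq F_1\succeq\dots\succeq F_K .$$

**Lemma S.3.** *There are complex trigonometric matrix polynomials $G_0,\dots,G_K$ of a common size, with $\deg G_k\le A^k$ and $G_lG_k^*=F_l$ for all $l\ge k$.*

*Proof.* Let $z=e^{it}$. By the matrix Fejér–Riesz theorem (Rosenblum, 1968), a positive semidefinite trigonometric matrix polynomial of degree $p$ equals $HH^*$ for a matrix polynomial $H$ in $z$ of degree at most $p$.

We also use the degree-lowering step for paraunitary filter banks (Vaidyanathan, 1993). Suppose that $H=\sum_{j=0}^pC_jz^j$ and that $HH^*$ has degree less than $p$. Then $C_pC_0^*=0$. If $\Pi$ projects onto the range of $C_p^*$, then $W=I-\Pi+z^{-1}\Pi$ is unitary for $|z|=1$. Moreover, $HW$ is a polynomial in $z$ of degree less than $p$.

Choose $H_K$ of degree at most $A^K$ with $H_KH_K^*=F_K$. Given $H_{k+1}$, choose $B_k$ of degree at most $A^{k+1}$ with $B_kB_k^*=F_k-F_{k+1}$. The Gram matrix of $[H_{k+1},B_k]$ is $F_k$. At most $A^{k+1}-A^k$ lowering steps therefore give a polynomial $H_k=[H_{k+1},B_k]W_k$ of degree at most $A^k$.

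Let $\Xi_k$ consist of the rows of $W_k$ that multiply $H_{k+1}$. Then $\Xi_k\Xi_k^*=I$ and $H_k\Xi_k^*=H_{k+1}$. Define $G_k=H_k\Xi_{k-1}\cdots\Xi_0$. Its frequencies lie in $[-A^k,A^k]$, and
$$G_lG_k^*=H_l\Xi_{l-1}\cdots\Xi_kH_k^*=H_lH_l^*=F_l .\qquad∎$$

In particular, $G_k-G_{k+1}$ has Gram matrix $F_k-F_{k+1}$, so its norm is $\lesssim R_k^{s/2}$. The function $X_k=\delta_k^{1/2}F_k^{-1}G_k$ is bounded on $\mathbb R$, because $X_kX_k^*=\delta_kF_k^{-1}$. The next lemma shows that its derivatives are controlled away from a few points.

**Lemma S.4.** *For $1\le k<K$, there is a set $Z_k\subset\mathbb R$ with $\lesssim\log(1/h)$ points in each interval of length $R_k$, such that $\|X_k^{(a)}(t)\|\lessapprox R_k^{-a}$ for $a\le4$ whenever $\operatorname{dist}(t,Z_k)\ge R_{k+1}$.*

*Proof.* Write $T=T_{A^k}$ and $\Lambda=\log(1/h)$. We work in the strip $|\operatorname{Im}\zeta|\le4R_k$. Telescoping (S.3) over dyadic degrees and applying Bernstein's inequality gives $\|T^{(6)}(\zeta)\|_{\rm nuc}\lesssim R_k^{s-6}$.

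Interpolate $T$ at six real points near $\zeta$ with spacing $R_k$, and use (S.3) at those points. This writes $T(\zeta)$ as a bounded matrix of rank at most $6d$ plus a matrix of nuclear norm $\lesssim\delta_k$. Hence the singular values $\varsigma_i$ of $T(\zeta)/\delta_k$ satisfy $\sum_i\log(1+\varsigma_i)\lesssim\Lambda$.

Consequently, $f=\det(I+T/\delta_k)$ and the adjugate of $I+T/\delta_k$ are bounded by $e^{C\Lambda}$ on the strip. So is $fX_k$, since $G_k$ is bounded there. On the real line, $F\succeq0$ and (S.3) give $f\ge3/4$.

Let $Z_k$ be the set of real parts of the zeros of $f$ with $|\operatorname{Im}\zeta|\le R_k$. Jensen's formula gives the stated count.

If $\operatorname{dist}(t,Z_k)\ge R_{k+1}$, then $f$ has no zero in the open disc of radius $R_{k+1}$ about $t$. Harnack's inequality, applied to $C\Lambda-\log|f|$, shows that $\|X_k\|\le e^{C'\Lambda}$ on the disc of half that radius. On the real diameter, $\|X_k\|\lesssim1$. The two-constants theorem, applied in each half-disc, gives
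$$\log\|X_k(\zeta)\|\le C+C\Lambda\,|\operatorname{Im}\zeta|/R_{k+1}\qquad\text{for }|\zeta-t|\le R_{k+1}/4 .$$
Cauchy's estimate on a disc of radius $\asymp R_{k+1}/\Lambda$ completes the proof. ∎

### B.4 Simple Knots: Proof of the Upper Bound

**Step 1: separating the scales.** Put $u_0=0$ and $u_k=F_KF_k^{-1}G_k$ for $1\le k\le K$. Let $S_k=u_ku_k^*$. By Lemma S.3, $u_lu_k^*=S_k$ for $l\ge k$, and $S_K=F_K$. Thus the increments $u_{k+1}-u_k$ have mutually orthogonal row spaces and Gram matrices $S_{k+1}-S_k$.

Let $\theta_0=\pi/2$. For $1\le k<K$, choose a smooth $\theta_k(t)\in[0,\pi/2]$ with $|\theta_k^{(a)}|\lesssim R_{k+1}^{-a}$. We require that it vanishes within distance $R_{k+1}$ of $Z_k$ and equals $\pi/2$ beyond distance $3R_{k+1}$. For $0\le j\le k<K$, define
$$\chi_{jk}=\prod_{j<l\le k}\cos\theta_l,\qquad U_j^\circ=\sin\theta_j\sum_{k=j}^{K-1}\chi_{jk}\,(u_{k+1}-u_k).$$
The sum $\sum_{j\le k}\chi_{jk}^2\sin^2\theta_j$ telescopes to one. Therefore $\sum_jU_j^\circ U_j^{\circ*}=F_K$.

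By Lemma S.4 and induction on $k>j$, the support of $\chi_{jk}$ in one period is covered by $(C\Lambda)^{k-j}/R_{j+1}$ intervals of length $6R_{k+1}$. Since $h\le AR_{k+1}$,
$$\text{the knot intervals within }4h\text{ of }\operatorname{supp}\chi_{jk}\text{ have total length}\ \lessapprox R_k/R_j .\tag{S.4}$$

**Step 2: truncation.** For each $j$, choose a stopping level $m=m_j$. If $s\le3$, take $m=K$. Otherwise, let $m$ be the least $k>j$ such that
$$(R_k/h)^4\le(R_j/R_k)^{s/2-1}.\tag{S.5}$$
This inequality holds at $k=K$.

Put $E_k=G_k-u_k$ and $\Delta_k=F_k-F_K$. Then $E_0=G_0$, $E_K=0$, and $E_k=\delta_k^{-1/2}\Delta_kX_k$ for $k\ge1$. Define
$$U_j=\sin\theta_j\Big\{\sum_{k=j}^{m-1}\chi_{jk}(u_{k+1}-u_k)+\chi_{j,m-1}E_m\Big\}.$$
If $m=K$, then $U_j=U_j^\circ$. In general, we have $\|E_m\|^2\lesssim\delta_m$ and
$$0\preceq F_K-S_m=\Delta_m-\Delta_mF_m^{-1}\Delta_m\preceq\Delta_m .$$
Moreover, $E_mu_k^*=\Delta_m(I-F_k^{-1}\Delta_k)=O(\delta_m)$ for $1\le k\le m$. These facts give
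$$\|U_jU_j^*-U_j^\circ U_j^{\circ*}\|\lessapprox R_m^s\,1\{\chi_{j,m-1}\ne0\}.\tag{S.6}$$

**Step 3: derivative bounds.** Summation by parts gives
$$U_j=\sin\theta_j\Big\{E_j+\sum_{k=j}^{m-1}\chi_{jk}(G_{k+1}-G_k)-\sum_{k=j+1}^{m-1}\chi_{j,k-1}(1-\cos\theta_k)E_k\Big\}.$$
Each $E_k$ with $k\ge1$ is multiplied by a function that vanishes within $R_{k+1}$ of $Z_k$. Bernstein's inequality, applied to the differences $F_l-F_{l+1}$, gives $\|\Delta_k^{(a)}\|\lessapprox R_k^{s-a}+h^{s-a}$. By Lemma S.4, wherever $E_k$ contributes,
$$\|E_k^{(a)}\|\lessapprox R_k^{s/2-a}+R_k^{-s/2}h^{s-a}.$$

Fix $j$ and a knot interval $J$. Let $l$ be the largest $k\in\{j,\dots,m-1\}$ for which $\chi_{jk}$ is not identically zero within $4h$ of $J$. Write $R=R_j$ and $\rho=R_l$, so that $h\le\rho\le R\le1$. Within $4h$ of $J$, for $a\le4$,
$$\|U_j^{(a)}\|\lessapprox L_a:=R^{s/2-a}+\rho^{s/2-a}+\rho^{-s/2}h^{s-a}.$$
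The sequence $h^aL_a$ is nonincreasing. By the Cauchy–Schwarz inequality, $L_2^2\le L_1L_3$.

**Step 4: passing to splines.** Let $Q$ be a local linear spline quasi-interpolant that reproduces cubics. Thus $\|Qf(t)\|\lesssim\sup\|f\|$ and $\|(f-Qf)(t)\|\lesssim h^4\sup\|f''''\|$, with suprema taken within $4h$ of $t$.

Put $U=[U_0,\dots,U_{K-1}]$, $V=QU$ and $e=U-V$. Let $H=UU^*$ and $\Gamma_t(x)=\{U(x)-U(t)\}\{U(x)-U(t)\}^*$. Then
$$U(x)U(t)^*+U(t)U(x)^*=H(x)+H(t)-\Gamma_t(x).$$
Applying $I-Q$ in $x$ and setting $x=t$ expresses $eU^*+Ue^*$ through $H$ and $\Gamma_t$. Hence, at the point $t$,
$$VV^*-F=Q(H-F)-(I-Q)F+(I-Q)\Gamma_t+ee^* .\tag{S.7}$$

The second term is $O(h^{\min\{s,4\}})$. The first is bounded by $O(h^s)$ plus the truncation errors (S.6). The last two terms are sums over $j$. On $J$, their $j$th summands are
$$\lessapprox h^4(hL_1L_4+L_1L_3+L_2^2)+(h^4L_4)^2\lesssim h^4L_1L_3 .$$
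Put $x=R/\rho$ and $y=\rho/h$. Since $2\le s\le5$, we have $L_1\lesssim R^{s/2-1}$ and
$$h^4L_1L_3\lesssim h^s\,x^{s/2-1}\,(y^{s-4}+y^{-1}).\tag{S.8}$$
A truncation error occurs only if $s>3$ and $l=m-1$. In that case, (S.5) shows that $R_m^s$ is also $\lessapprox$ the right side of (S.8).

**Step 5: summation.** There are at most $K^2$ pairs $(j,l)$. By (S.4), the intervals belonging to a given pair have total length $\lessapprox1/x$. Their contribution to $|VV^*-F|_h$ is therefore
$$\lessapprox h^s\,x^{(s-3)/2}\,(y^{s-4}+y^{-1}).$$
If $s\le3$, this is $\lessapprox h^s$.

If $s>3$, the term $y^{s-4}$ dominates. Because $l<m$, we have $x\ge1$, $x^{s/2-1}\le y^4$ and $xy\le1/h$. These constraints define a triangle in logarithmic coordinates, so $h^sx^{(s-3)/2}y^{s-4}$ is largest at a vertex. The vertices $(x,y)$ are
$$(1,1),\qquad(1,1/h),\qquad\big(h^{-8/(s+6)},\ h^{-(s-2)/(s+6)}\big).$$
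The corresponding values are $h^s$, $h^4$ and $h^{(8s+4)/(s+6)}$. Thus $|VV^*-F|_h\lessapprox h^\kappa$, and Lemma S.2 completes the proof of Theorem 1. ∎

## C Proof of Theorem 3

We return to the original normalization of $F$. Since $|F_{ij}|\le1$,
$$\mathcal R(\Theta)\asymp\frac1{Mn^2}\sum_m\sum_{i\ne j}\min\big\{1,(\Theta_{ij}-F_{ij})^2(t_m)\big\}.\tag{S.9}$$
Assumption 2 implies $N^{1/5}=o(\min\{n,M\})$.

### C.1 Upper Bounds

We use the change-of-measure argument of Alquier and Ridgway (2020) and Yang et al. (2020). Ghosh et al. (2022) adapted it to objectives of the form (2) in logistic regression.

Let $p_\Theta$ be the likelihood and $D_\alpha$ the Rényi divergence. By definition,
$$\mathbb E_F\int\exp\{\alpha\log(p_\Theta/p_F)+(1-\alpha)D_\alpha(p_\Theta\|p_F)\}\,d\pi=1 .$$
Since $\psi$ is concave, $\mathsf{ELBO}(q)\le\alpha\,\mathbb E_q\log p_\Theta-D_{KL}(q\|\pi)$. The Donsker–Varadhan and Jensen inequalities therefore give, for every fixed $q^*$ in the variational family,
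$$(1-\alpha)\,\mathbb E_F\mathbb E_{\hat q}D_\alpha(p_\Theta\|p_F)\le\mathbb E_F\{\alpha\log p_F-\mathsf{ELBO}(q^*)\}.$$
Additivity and Pinsker's inequality for Rényi divergence (van Erven and Harremoës, 2014) give $D_\alpha\ge\alpha Mn^2\mathcal R$.

We have $\psi'\le1/8$. Also, the Bernoulli Kullback–Leibler divergence is at most one eighth of the squared difference in log-odds. Hence the right side is at most
$$\frac\alpha8\sum_m\sum_{i<j}\mathbb E_{q^*}(\Theta_{ij}-F_{ij})^2(t_m)+D_{KL}(q^*\|\pi).$$

Let $w^*$ be the coefficients of $\sqrt n\,\tilde V$ from Appendix B, padded with zeros. Stability of the B-spline basis gives $\sum_{i,g}(w^*_{igk})^2\lesssim n$ for each $k$. Under $q^*$, take $w_{ig}$ Gaussian with mean $w^*_{ig}$ and covariance $N^{-1}I$. Take every $\sigma_i^2$ and $\nu_g$ uniform on $[1,2]$.

Since $\det\Omega_i=\tau^{-2}\sigma_i^{-2(\ell-1)}$, the Gaussian formula gives $D_{KL}(q^*\|\pi)\lesssim n\ell\log N$. The variances of the $\Theta_{ij}(t_m)$ sum to $O(n)$. If $\ell\le M$, each knot interval contains $\lesssim Mh$ time points, so $|\cdot|_h$ controls the bias at those points. Thus
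$$\mathrm{Risk}(\ell)\lesssim\beta_\ell^2+\ell\log N/N,$$
where $\beta_\ell=C_\epsilon\ell^{-\kappa+\epsilon}$ for simple knots and $\beta_\ell=\ell^{-\min\{s,6\}}$ for triple knots. This proves the upper bounds in (a) and (b).

### C.2 The Minimax Lower Bound

Let $\phi$ be a smooth bump supported in $(0,1)$, and let $1/y=\lceil N^{1/(2s+1)}\rceil$. Take $F=uu^\top$, where $u_i=c$ for $i\le n/2$ and
$$u_i(t)=c\,y^s\sum_{0\le k<1/y}\xi_{ik}\,\phi(t/y-k),\qquad\xi_{ik}\in\{-1,1\},$$
for the other nodes. For a small constant $c$, all these networks satisfy Assumption 1.

Two networks that differ in one sign have Kullback–Leibler divergence $\lesssim Ny^{2s+1}\lesssim1$. They are separated by $\gtrsim y^{2s+1}/n$ in the part of the loss that involves node $i$, the first $\lfloor n/2\rfloor$ nodes and the $k$th time cell. These parts are disjoint, and there are $\asymp n/y$ of them. Assouad's lemma gives risk $\gtrsim y^{2s}$.

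This proves (c). It also proves the lower bound in (a) when $s\le1+\sqrt5$. From now on, let $s>1+\sqrt5$ and $\ell_0=N^{1/(2\kappa+1)}$, so that $\ell_0^{-2\kappa}=\ell_0/N$.

### C.3 Few Knots: Bias

Suppose that $\ell\le\ell_0$. Subdividing the knot intervals enlarges the spline space, so we may assume $1/h\asymp\ell\asymp\ell_0$. Take $\Phi$ from Lemma S.1(i) if $s<5$, and from Lemma S.1(ii) otherwise. Scale it to satisfy Assumption 1.

Split the nodes into nearly equal blocks, one for each row of $\Phi$, and let $F$ be the corresponding block matrix. We claim that every spline $V$ with $D$ columns has $\mathcal R\gtrsim h^{2\kappa}$. Suppose instead that $\mathcal R=o(h^{2\kappa})$, and let $E=VV^\top-F$.

Each $E_{ij}$ is a piecewise polynomial of degree at most eight. In case (i), this holds up to a uniform error $O(r^{s-1}h)=o(r^s)$. Call a pair $i\ne j$ *bad* if $\sup_{[0,1]}|E_{ij}|>1$. By Markov's polynomial inequality, a bad pair has $|E_{ij}|\ge1/4$ on an interval of length $\gtrsim h$. By (S.9), the fraction of bad pairs is $\lesssim\mathcal R/h$.

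Draw $k=4(D\ell+5)$ nodes at random from each block, without replacement. A bad pair is drawn with probability $\lesssim k^2\mathcal R/h\to0$. Hence some draw has no bad pair and has average off-diagonal squared error $\lesssim\mathcal R$. Restrict $E$ to these nodes.

The columns of all the matrices $E(t)$ lie in one subspace of dimension at most $D\ell+5$. Let $\Pi$ be the projection onto it, and discard the at most $k/2$ nodes with $\Pi_{ii}>1/2$. For the remaining nodes, $E_{ii}^2\le\Pi_{ii}\sum_jE_{ji}^2$, and hence $E_{ii}^2\le\sum_{j\ne i}E_{ji}^2$.

Average the remaining trajectories within each block. By Jensen's inequality, the Gram matrix of these averages has mean squared error $\lesssim\mathcal R$ for $\Phi$ at the time points. Since $Mh\to\infty$, the discrete and continuous $L^2$ norms of piecewise polynomials are equivalent. In case (i), the nonpolynomial part adds only $o(r^{s+1/2})$ on $[0,r]$. This contradicts Lemma S.1 and proves the claim.

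### C.4 Many Knots: Posterior Spread

Suppose that $\ell>\ell_0$, and take $F_{ij}(t)=c(t+1)$ for a small constant $c$. We show that $\mathbb E_{\hat q}\mathcal R\gtrsim\ell_0/N$ for every data set. Suppose instead that it is $o(\ell_0/N)$ along a sequence. All expectations below are under $\hat q$, and $\hat v=\mathbb Ev$.

**Step 1: degrees of freedom.** Each factor of $\hat q$ is optimal given the others. Hence $w_{ig}$ is Gaussian, with some mean $\mu_{ig}$ and covariance $\Sigma_{ig}=(P_{ig}+H_{ig})^{-1}$ (Loyal, 2024, Proposition 2). Here
$$P_{ig}=\mathbb E[\gamma_g\Omega_i]=\lambda_{ig}\nabla^\top\nabla+\lambda'_ge_1e_1^\top,\qquad H_{ig}=\sum_m\sum_{j\ne i}\bar\omega_{ijm}\,\mathbb E[v_{jg}(t_m)^2]\,b(t_m)b(t_m)^\top,$$
and $\bar\omega_{ijm}=2\alpha\psi'\{\mathbb E\Theta_{ij}(t_m)^2\}\le1/4$.

Define $\mathrm{df}_{ig}=\operatorname{tr}(\Sigma_{ig}H_{ig})$. Its $(j,m)$ summand is at most one, because the corresponding rank-one matrix is dominated by $\Sigma_{ig}^{-1}$. By independence, the summand is also at most $\operatorname{Var}\Theta_{ij}(t_m)$.

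A quadratic polynomial $X$ in Gaussian variables satisfies $\mathbb EX^4\le81(\mathbb EX^2)^2$. The Paley–Zygmund inequality then gives $\mathbb E\min\{1,X^2\}\gtrsim\min\{1,\mathbb EX^2\}$. Combined with (S.9), this has two consequences:

- We have $\sum_{i,g}\mathrm{df}_{ig}=o(n\ell_0)$.
- All but a vanishing fraction of the triples $(i,j,m)$ satisfy $\mathbb E(\Theta_{ij}-F_{ij})^2(t_m)=o(1)$. We call these triples *good*. On them, $\bar\omega_{ijm}\gtrsim1$.

The optimal factor of $\nu_1$ is a gamma law with shape $a_1+nD\ell/2$. Its mean times its rate equals its shape, so
$$\mathbb E\nu_1+\tfrac12\sum_{i,g}\mathbb E[w_{ig}^\top P_{ig}w_{ig}]=a_1+nD\ell/2 .$$
Since $\operatorname{tr}(P_{ig}\Sigma_{ig})=\ell-\mathrm{df}_{ig}$, we obtain a version of the identity of MacKay (1992):
$$\sum_{i,g}\mu_{ig}^\top P_{ig}\mu_{ig}\le\sum_{i,g}\mathrm{df}_{ig}+2a_1=o(n\ell_0).$$
Thus all but $o(n)$ nodes $i$ are *typical*. By this we mean that $\sum_g(\mathrm{df}_{ig}+\mu_{ig}^\top P_{ig}\mu_{ig})=o(\ell_0)$, and that all but a vanishing fraction of their triples are good.

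**Step 2: active coordinates are nearly constant.** Fix a small $\varepsilon>0$, on which constants may now depend. Call coordinate $g$ *active* if $|\hat v_{jg}(t_m)|\ge\varepsilon$ for at least a fraction $\varepsilon$ of the pairs $(j,m)$. Let $i$ be typical and $g$ active.

Divide $[0,1]$ into $k=\lfloor\ell_0/100\rfloor$ equal cells. In $\gtrsim k$ of them, the weights $\bar\omega_{ijm}\mathbb E[v_{jg}(t_m)^2]$ sum to $\gtrsim N/k$. Discard the first two cells, and keep every fourth of the remaining such cells.

For each kept cell, choose a trapezoidal coefficient vector $z$ with $\|\nabla z\|^2\lesssim k/\ell$. Its spline equals one on the cell and vanishes outside the cell and its two neighbors. These vectors are mutually orthogonal for both $P_{ig}$ and $H_{ig}$, and
$$z^\top H_{ig}z\gtrsim N/k,\qquad z^\top P_{ig}z\lesssim\lambda_{ig}k/\ell .$$

If $\lambda_{ig}\le N\ell/k^2$, then $P_{ig}\preceq CH_{ig}$ on a subspace of dimension $\gtrsim k$. The min–max principle would give $\mathrm{df}_{ig}\gtrsim k$, which is impossible for a typical node. Hence $\lambda_{ig}>N\ell/k^2$, and
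$$\sup_{t,t'}|\hat v_{ig}(t)-\hat v_{ig}(t')|^2\le\ell\,\|\nabla\mu_{ig}\|^2=o(k^3/N)=o(1).$$

**Step 3: contradiction.** The fraction of pairs $(j,m)$ with $\|\hat v_j(t_m)\|>2$ tends to zero. To see this, partition the unit sphere of $\mathbb R^D$ into finitely many sets within which inner products are at least $1/2$. If the fraction did not vanish, a positive fraction of the triples would have $\mathbb E\Theta_{ij}(t_m)=\hat v_i^\top\hat v_j\ge2$. Such triples are not good.

Choose $i\ne j$, $t_m\le1/3$ and $t_{m'}\ge2/3$ uniformly at random. With probability at least $1-12D\varepsilon-o(1)$, the following all hold:

- both nodes are typical and both triples are good;
- the four mean positions have norm at most two;
- their inactive coordinates are smaller than $\varepsilon$ in absolute value.

On this event, Step 2 gives
$$c/3\le F_{ij}(t_{m'})-F_{ij}(t_m)\le2D\varepsilon^2+o(1).$$
This is false for small $\varepsilon$. Together with Section C.3, this proves the lower bound in (a) for every $\ell$ and completes the proof of Theorem 3. ∎
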